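# How Far Uphill Can a Communication Pattern Push Local SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

Avdyukhin and Kasiviswanathan (2021) proved that local SGD with arbitrary client communication times, at most $\Delta$ rounds apart, obeys the same convergence bound as local SGD with period $\Delta$. We ask which patterns actually incur the error that this bound allows. We consider $L$-smooth nonconvex objectives with bounded gradients and a constant step size of at most $c/(\Delta L)$. To each pattern we assign a variational quantity, its *action*. In terms of the action we bound, from above and below, the worst-case increase of the loss and the worst-case fraction of iterates whose gradient is well above the level of client drift. The bounds match up to absolute constants, one of them inside the action, and a remainder that is of lower order when the statistics of the pattern change slowly. Up to a factor of the number of clients, the action is the value of a total-variation denoising problem. For these criteria, the known limit on $\Delta$ is sharp for round robin, and even for a synchronous pattern whose period alternates. It can be exceeded by a polynomial factor for every periodic, time-reversible pattern.

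## 1. Introduction

In federated learning, a server and $N$ clients jointly solve

$$\min_x f(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

where only client $i$ has access to $f_i$. Clients save communication by taking several SGD steps between contacts with the server, and the server cannot dictate when these contacts happen.

Avdyukhin and Kasiviswanathan (2021) analyze this process, which they call AsyncCommSGD, assuming only that each client makes contact once in every $\Delta$ rounds. Let each $f_i$ be $L$-smooth, let the stochastic gradients have second moment at most $G^2$ and variance at most $\sigma^2$, and let $f_{\max}=f(x_0)-\inf f$. For a step size $\gamma\le 1/(18L)$, their Theorem 2.4 gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2=O\Big(\frac{f_{\max}}{\gamma T}+\gamma^2\Delta^2L^2G^2+\frac{\gamma L\sigma^2}{N}\Big). \tag{2}$$

With $\gamma=\sqrt{N/T}/L$, this is the minibatch rate $1/\sqrt{NT}$ whenever $\Delta\le T^{1/4}/N^{3/4}$. The same range was known for periodic synchronous communication.

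Bound (2) sees the pattern only through $\Delta$. Its middle term leaves room for two different effects.

(i) *Bias.* The model settles at a point whose gradient has norm of order $\gamma\Delta LG$. This is the familiar client drift, and it occurs under periodic synchronous communication too.

(ii) *Ascent.* The pattern keeps pushing the loss upward. The accumulated loss can later be released in many rounds with large gradients.

This paper determines the size of the second effect, pattern by pattern.

### 1.1. Our Model and Results

We keep the algorithm and the assumptions behind (2). The pattern is fixed in advance, and the step size is constant with $\gamma\Delta L$ below a small constant. (For larger $\gamma\Delta L$, bound (2) is of the trivial order $G^2$.) We study the ascent $f(x_T)-f(x_0)$ and the failure probability of a uniformly random iterate (Ghadimi & Lan, 2013),

$$\mathcal P(\varepsilon)=\frac1T\sum_{t<T}\Pr\big[\|\nabla f(x_t)\|>\varepsilon\big],$$

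for $\varepsilon$ a constant factor or more above the bias level. Markov's inequality bounds $\mathcal P(\varepsilon)$ by (2) divided by $\varepsilon^2$.

We show that the middle term in this bound should be $\mathcal A/(\gamma T)$, where $\mathcal A$ is the action of the pattern. Theorem 2.1 is the upper bound and Theorem 2.2 is the lower bound. Their constants do not depend on $N$ or on the dimension. Both hold for every pattern, with an explicit remainder that is of lower order if the statistics of the pattern change slowly on the scale of $1/(\gamma L)$ rounds.

Theorem 2.3 evaluates the action up to a factor $O(N)$. It identifies two sources of ascent: *circulation*, where information travels around a cycle of clients faster in one direction than in the other, and *variation* of the mean delays over time. For periodic patterns and for synchronous patterns we remove the factor $N$. Table 1 lists the consequences.

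**Table 1.** Worst-case $\mathcal P(\varepsilon)$ for $\gamma=\sqrt{N/T}/L$, $T\ge N^7$ and a small fixed $\varepsilon$ (Corollary 3.3). In every row, (2) gives $O(1/\sqrt{NT}+N\Delta^2/T)$.

| Pattern | Tight bound | Proved for |
|---|---|---|
| Periodic, with circulation $\omega$ | $\Theta(1/\sqrt{NT}+N\omega^2/T)$ | $\Delta=o(T^{3/8}/N^{5/8})$ |
| Periodic and time-reversible | $\Theta(1/\sqrt{NT})$ | $\Delta=o(T^{3/8}/N^{5/8})$ |
| Round robin, at least 3 equal groups | $\Theta(1/\sqrt{NT}+N\Delta^2/T)$ | $\Delta=o(T^{3/8}/N^{5/8})$ |
| Synchronous, period alternating between $1$ and $\Delta$ | $\Theta(1/\sqrt{NT}+N\Delta^2/T)$ | $2\le\Delta\le T^{3/10}/N^{7/10}$ |

### 1.2. Related Work

**Bounds for Local SGD.** Stich (2019), Yu et al. (2019) and Basu et al. (2019) prove upper bounds under bounded gradients. The lower bounds of Karimireddy et al. (2020), Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2026) concern convex problems with periodic synchronous communication, and they capture effect (i). Because of that effect, we do not improve the mean-square bound (2) itself. To our knowledge, no matching bounds for effect (ii) were known for individual patterns.

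**Irregular Participation.** Wang and Ji (2022) and Cho et al. (2023) give upper bounds for arbitrary and cyclic participation. In their models only the selected clients compute, and they start from the current model.

**Modified Losses.** The closest work uses backward error analysis. Lim et al. (2025) derive a modified loss for synchronous federated averaging by Taylor expansion. Dherin (2023) finds a Lie bracket term for consecutive steps on two tasks. Charles and Rush (2022) show that federated averaging can follow a non-conservative field and cycle. The symmetric and antisymmetric parts of our matrices $M_r$ are the asynchronous analogues of the modified loss and the bracket. We turn them into finite-time bounds for time-varying patterns, assuming only Lipschitz gradients.

**Borrowed Ideas.** Cancelling a bracket by symmetry goes back to Strang (1968). Transport by a switching potential is the flashing ratchet of statistical physics (Reimann, 2002). Analysis over windows of about $1/(\gamma L)$ steps is used by Koloskova et al. (2024). Our lower bound uses a resisting oracle (Nemirovski & Yudin, 1983) and a Whitney-type extension.

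**Preliminaries.** The letters $c$ and $C$ denote small and large positive absolute constants, which may change from line to line. We assume that $N\ge2$ and $T=R\Delta$ for an integer $R$, and we write

$$h=\gamma\Delta L,\qquad P=I-\mathbf 1\mathbf 1^\top/N .$$

For a tuple of vectors $p=(p_1,\dots,p_N)$, let $\|p\|=\max_i\|p_i\|$. The tuple is *centered* if $\sum_ip_i=0$. For an $N\times N$ matrix $A$, let

$$\langle p,q\rangle_A=\frac1N\sum_{i,j}A_{ij}\langle p_i,q_j\rangle,\qquad \|A\|_\square=\frac1N\max_{u,v\in\{\pm1\}^N}u^\top Av .$$

## 2. The Algorithm and the Action of a Pattern

A pattern is a sequence of sets $\mathcal C_t\subseteq[N]$ of communicating clients. Let $\rho_i(t)$ be the last round up to $t$ in which client $i$ communicates, or $0$ if there is none. We assume $t-\rho_i(t)<\Delta$.

In each round, client $i$ takes a step along a stochastic gradient $G_t^i$ of $f_i$ at its local model $x_t^i$. At a contact, the server adds $1/N$ times the client's accumulated change to its model $x_t$, and the client restarts from $x_t$. Thus

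$$x_t=x_0-\gamma\operatorname{avg}_j\sum_{s<\rho_j(t)}G_s^j,\qquad x_t^i=x_{\rho_i(t)}-\gamma\sum_{s=\rho_i(t)}^{t-1}G_s^i .$$

The *age* of client $j$'s information at client $i$ is $a_{ij}(t)=t-\rho_j(\rho_i(t))$. The usual virtual sequence $z_t=x_0-\gamma\operatorname{avg}_j\sum_{s<t}G^j_s$ satisfies

$$x_t^i-z_t=\gamma\operatorname{avg}_j\sum_{s=t-a_{ij}(t)}^{t-1}G_s^j-\gamma\sum_{s=t-a_{ii}(t)}^{t-1}G_s^i . \tag{3}$$

The gradients of client $j$ have total weight $\gamma c_{ij}(t)$ in (3), where

$$c_{ij}(t)=a_{ij}(t)/N-a_{ii}(t)\mathbf 1\{i=j\}.$$

Divide the rounds into *blocks* $I_r=\{r\Delta,\dots,(r+1)\Delta-1\}$. Put $M_r=P\big(\operatorname{avg}_{t\in I_r}[c_{ij}(t)]\big)P$, and $M(t)=M_{\lfloor t/\Delta\rfloor}$ for real $t$.

**Definition 1 (Action).** For $\lambda>0$,

$$\mathcal A_\lambda=\sup_g\int_0^T\Big(-\gamma\langle\dot g(t),g(t)\rangle_{M(t)}-\frac{\lambda}{\gamma L^2}\|\dot g(t)\|^2\Big)dt .$$

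The supremum is over Lipschitz paths of centered tuples, in any finite dimension, with $\|g(t)\|\le G$.

The path represents the clients' gradients as the model moves. The first term is the *work* that the pattern does on the model. The second is the loss spent on moving the model fast enough to change those gradients. We always have $0\le\mathcal A_\lambda\le\frac{9}{4\lambda}\gamma T h^2G^2$, which corresponds to the middle term of (2).

**Definition 2 (Phases).** A *$(J,\eta)$-partition*, with $0\le\eta\le6\Delta$, splits the $R$ blocks into $J$ consecutive runs, called phases, with the following property. If $r^*$ is the first block in the phase of block $r$, there are bijections $\pi_i:I_r\to I_{r^*}$ with

$$\operatorname{avg}_{i,\,t\in I_r}\sum_j|c_{ij}(t)-c_{ij}(\pi_i(t))|\le\eta .$$

Its *remainder* is

$$\mathcal E=\frac{G^2}{L}\Big(h+Jh^2\log\frac1h+\gamma LT\beta^2\Big),\qquad \beta=h^2+\gamma L\eta .$$

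Every pattern has an $(R,0)$-partition. A pattern that changes its $\Delta$-periodic timetable $n$ times has an $(O(n+1),0)$-partition. For small $h$, apart from the one-time term $hG^2/L$, the remainder is much smaller than $\gamma Th^2G^2$ when $J\log(1/h)\ll\gamma LT$ and $\eta\ll\Delta$.

### 2.1. Convergence Analysis

An *instance* satisfies the following assumptions.

i. **Smoothness.** Each $f_i$ has an $L$-Lipschitz gradient, and $f$ is bounded below.

ii. **Bounded second moment.** Given the past, the $G_t^i$ are unbiased and independent across clients. Their second moments are at most $G^2$, and their variances are at most $\sigma^2\le G^2$.

Fix a pattern and any $(J,\eta)$-partition of it. All proofs for this section are in Appendix B.

**Upper Bound.** We construct a potential close to $f$ whose increments consist of a descent term and the work along the clients' actual gradients. The action then bounds the total work on every sample path.

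**Theorem 2.1.** *If $h\le c$, then on every instance*

$$\mathbb Ef(x_T)-f(x_0)+c\gamma\sum_{t<T}\mathbb E\big(\|\nabla f(x_t)\|-7hG\big)_+^2\le4\mathcal A_c+C\mathcal E+C\gamma T\Big(\frac{\gamma L\sigma^2}N+\gamma^2\Delta L^2\sigma^2\Big).$$

*Consequently, for $\varepsilon\ge14hG$,*

$$\mathcal P(\varepsilon)\le\frac C{\varepsilon^2}\Big(\frac{f_{\max}+\mathcal A_c+\mathcal E}{\gamma T}+\frac{\gamma L\sigma^2}N+\gamma^2\Delta L^2\sigma^2\Big).$$

**Lower Bound.** We lay a nearly optimal path along one coordinate axis. The slope of $f$ on that axis is chosen so that the model passes each part of the path during the intended phase.

**Theorem 2.2.** *Let $h\le c$. The following hold with exact gradients.*

*(a) Some instance has $f_{\max}\le C\mathcal E$ and $f(x_T)-f(x_0)\ge c\mathcal A_C-C\mathcal E$.*

*(b) If $ChG\le\varepsilon\le cG$ and $F\ge C(\varepsilon^2/L+\mathcal E)$, some instance has $f_{\max}\le F$ and*

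$$\mathcal P(\varepsilon)\ge c\min\Big\{1,\frac{F+\mathcal A_C}{\gamma T\varepsilon^2}\Big\}.$$

**Evaluating the Action.** The action is a nonconvex problem, but a convex one approximates it. Let

$$\mathcal K=\min_S\Big\{\gamma^3\Delta L^2G^2\sum_{r=0}^{R-1}\|M_r-S_r\|_\square^2+\gamma G^2\sum_{r=0}^{R}\|S_r-S_{r-1}\|_\square\Big\},$$

where the $S_r$ are *symmetric* matrices and $S_{-1}=S_R=0$. This is a matrix version of the denoising functional of Rudin et al. (1992).

**Theorem 2.3.** *For every pattern and every $\lambda>0$,*

$$\frac{\mathcal K}{128(1+\lambda)N}\le\mathcal A_\lambda\le\Big(1+\frac1\lambda\Big)\mathcal K .$$

**Corollary 2.4.** *Under the conditions of Theorem 2.2(b), the worst case of $\mathcal P(\varepsilon)$ over instances with exact gradients and $f_{\max}\le F$ is $\min\{1,(F+\mathcal K)/(\gamma T\varepsilon^2)\}$, up to a factor $O(N)$.*

## 3. Evaluation on Specific Patterns

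The proofs for this section are in Appendix C. Constants here may depend on $\lambda$ but not on $N$.

### 3.1. Compared Patterns

**Periodic Communication.** Suppose that $\mathcal C_{t+\Delta}=\mathcal C_t$. Let $D_{ij}$ be the mean of $a_{ij}(t)$ over any block after the first two. Define the *circulation*

$$\omega=\frac1N\|P(D-D^\top)P\|_\square=O(\Delta).$$

The pattern is *time-reversible* if its periodic extension satisfies $\mathcal C_{t_0-t}=\mathcal C_t$ for some $t_0$ and all $t$. Examples are periodic synchronous communication and groups that communicate at equal intervals in the order $1,2,\dots,K,K-1,\dots,2,1,2,\dots$. In *round robin*, $K$ divides both $N$ and $\Delta$, and the $k$-th of $K$ equal groups communicates in the rounds congruent to $k\Delta/K$ modulo $\Delta$.

**Proposition 3.1.** *For a periodic pattern, $\mathcal A_\lambda=\Theta(\gamma^3\omega^2L^2G^2T)$ up to an additive $O(hG^2/L)$. Time-reversible patterns have $\omega=0$. Round robin with $K\ge3$ has $\omega\ge\Delta/11$.*

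**Synchronous Communication at Arbitrary Times.** Suppose that each $\mathcal C_t$ is either empty or $[N]$. Let $\alpha_r$ be the mean, over block $r$, of the time since the last contact. The *alternating pattern* switches between period $\Delta\ge2$ and period $1$ after every $\lceil h^{-2}\rceil$ blocks.

**Proposition 3.2.** *For a synchronous pattern,*

$$\mathcal A_\lambda=\Theta\Big(\min_s\Big\{\gamma^3\Delta L^2G^2\sum_{r<R}(\alpha_r-s_r)^2+\gamma G^2\sum_{r\le R}|s_r-s_{r-1}|\Big\}\Big),$$

*where $s$ ranges over real sequences with $s_{-1}=s_R=0$. The alternating pattern has $\mathcal A_\lambda=\Theta(\gamma Th^2G^2)$ up to an additive $O(hG^2/L)$.*

### 3.2. Discussion of Results

**Corollary 3.3.** *Fix $L,G,\sigma,F$ and $\varepsilon\le c\min\{G,\sqrt{LF}\}$. Let $T\to\infty$ with $T\ge N^7$, and let $\gamma=\sqrt{N/T}/L$. Then the worst case of $\mathcal P(\varepsilon)$ over instances with $f_{\max}\le F$ is as stated in Table 1.*

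Suppose that $\Delta$ lies in the range of Table 1 and exceeds $T^{1/4}/N^{3/4}$ by a growing factor. With exact gradients, round robin can start within $o(1)$ of the minimum value and raise the loss by an unbounded amount. A time-reversible pattern of the same period raises it by at most $o(1)$ on every instance.

Synchrony alone gives no such protection. The alternating pattern contains every contact of periodic synchronous local SGD, yet its action has the largest possible order. Adding communication can therefore make the worst case polynomially worse.

## 4. Concluding Remarks

For slowly changing patterns, the action determines how much of the error in (2) can appear as ascent or as failed iterates. Our lower bounds concern AsyncCommSGD with a constant step size, and they do not apply to all federated algorithms.

Two questions remain. First, if the pattern's statistics change every $1/(\gamma L)$ rounds or faster, the remainder can be as large as the term it refines, and our bounds need not match. Second, we do not know whether the factor $N$ in Theorem 2.3 is necessary.

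## References

Alon, N. and Naor, A. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

Avdyukhin, D. and Kasiviswanathan, S. P. Federated learning under arbitrary communication patterns. *ICML*, 2021.

Basu, D., Data, D., Karakus, C., and Diggavi, S. Qsparse-local-SGD. *NeurIPS*, 2019.

Charles, Z. and Rush, K. Iterated vector fields and conservatism, with applications to federated learning. *ALT*, 2022.

Cho, Y. J. et al. On the convergence of federated averaging with cyclic client participation. *ICML*, 2023.

Dherin, B. Implicit biases in multitask and continual learning from a backward error analysis perspective. arXiv:2311.00235, 2023.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

Glasgow, M., Yuan, H., and Ma, T. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.

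Karimireddy, S. P. et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

Koloskova, A., Doikov, N., Stich, S. U., and Jaggi, M. On convergence of incremental gradient for non-convex smooth functions. *ICML*, 2024.

Lim, J., Kim, S., and Moon, S.-M. Convergence analysis of federated learning methods using backward error analysis. arXiv:2503.03139, 2025.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Patel, K. K. et al. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

Reimann, P. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 2002.

Rudin, L., Osher, S., and Fatemi, E. Nonlinear total variation based noise removal algorithms. *Physica D*, 1992.

Stich, S. U. Local SGD converges fast and communicates little. *ICLR*, 2019.

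Strang, G. On the construction and comparison of difference schemes. *SIAM J. Numer. Anal.*, 1968.

Wang, S. and Ji, M. A unified analysis of federated learning with arbitrary client participation. *NeurIPS*, 2022.

Woodworth, B., Patel, K. K., and Srebro, N. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.

Yu, H., Yang, S., and Zhu, S. Parallel restarted SGD with faster convergence and less communication. *AAAI*, 2019.

# Appendix

## A. Missing Preliminaries

Replacing $f_i(x)$ by $(L/G^2)f_i(Gx/L)$ and $\gamma$ by $\gamma L$, we assume from now on that $L=G=1$. Then $h=\gamma\Delta$ and $h^2\le\beta\le7h$. The *duration* of $n$ rounds is $\gamma n$.

Grothendieck's inequality, whose real constant is below $2$ (see Alon & Naor, 2006), states that in every dimension

$$|\langle p,q\rangle_A|\le2\|A\|_\square\|p\|\|q\|. \tag{4}$$

Since $a_{ij}<2\Delta$ and $a_{ii}<\Delta$, the absolute values of the weights in (3) sum to at most $3h$, and $\sum_j|c_{ij}(t)|\le3\Delta$. For centered $p$ and $q$, the factors $P$ in $M_r$ have no effect. Hence

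$$|\langle p,q\rangle_{M_r}|\le3\Delta\|p\|\|q\|,\qquad|\langle p,q\rangle_{M_r-M_{r^*}}|\le\eta\|p\|\|q\|. \tag{5}$$

In particular, the integrand of the action is at most $9\gamma h^2/(4\lambda)$.

Let $\mathcal A^*_\lambda$ be the action with each $M_r$ replaced by $M_{r^*}$. The inequality $\gamma\eta x-\lambda x^2/\gamma\le\gamma\beta^2/(4\lambda)$ gives

$$\mathcal A_{2\lambda}\le\mathcal A^*_\lambda+\frac{\mathcal E}{4\lambda},\qquad\mathcal A^*_{2\lambda}\le\mathcal A_\lambda+\frac{\mathcal E}{4\lambda}.$$

It therefore suffices to prove Theorems 2.1 and 2.2 for $\mathcal A^*$. In their proofs, work is computed with the matrices $M_{r^*}$.

## B. Missing Details from Section 2.1

### B.1. Proof of Theorem 2.1

Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$ and $b_i=\nabla f_i-\nabla f$. The tuple $b(z)$ is centered, bounded by $2$ and $2$-Lipschitz. Define

$$o_{it}(z)=\gamma\sum_jc_{ij}(t)b_j(z),\qquad V_r(z)=\operatorname{avg}_{i,\,t\in I_r}\nabla f_i(z+o_{it}(z)),$$

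$$\Phi_r(z)=\operatorname{avg}_{i,\,t\in I_r}f_i(z+o_{it}(z))-\gamma\langle b(z),b(z)\rangle_{M_r}.$$

Each $o_{it}$ is bounded by $6h$ and is $6h$-Lipschitz. So $V_r$ is $2$-Lipschitz, and

$$\|V_r-\nabla f\|\le6h,\qquad\|V_r-V_{r^*}\|\le2\gamma\eta. \tag{6}$$

**Lemma B.1 (Potential).** *For all $z$ and $w$, with $\delta=b(z+w)-b(z)$,*

$$|\Phi_r(z)-f(z)|\le6h\|\nabla f(z)\|+18h^2,$$

$$\Phi_r(z+w)-\Phi_r(z)\le\langle V_r(z),w\rangle-\gamma\langle\delta,b(z)\rangle_{M_r}+C\big(\|w\|^2+h^2\|V_r(z)\|^2+h^4\big).$$

**Proof.** Expand $f_i(z+o_{it})$ at $z$. The linear terms average to $\gamma\langle b,b\rangle_{M_r}+\langle\nabla f,\operatorname{avg}o_{it}\rangle$, and the error is at most $(6h)^2/2$. This proves the first claim.

When $z$ moves by $w$, the point $z+o_{it}(z)$ moves by $w+\gamma\sum_jc_{ij}(t)\delta_j$. Moreover, $\nabla f_i(z+o_{it})$ is within $\|V_r(z)\|+12h$ of $b_i(z)$. By smoothness, the first term of $\Phi_r$ increases by at most

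$$\langle V_r(z),w\rangle+\gamma\langle b,\delta\rangle_{M_r}+6h(\|V_r(z)\|+12h)\|w\|+2\|w\|^2 .$$

The second term changes by $-\gamma\langle b,\delta\rangle_{M_r}-\gamma\langle\delta,b\rangle_{M_r}+O(h\|w\|^2)$. Add the two and apply Young's inequality. □

Let $\xi_t^i=G_t^i-\nabla f_i(x_t^i)$ and $\nu_r=\gamma\sum_{t\in I_r}\operatorname{avg}_i\xi^i_t$. The $\nu_r$ are martingale differences with $|\nu_r|_2^2\le h\gamma\sigma^2/N$.

**Lemma B.2 (One block).** *We have $z_{(r+1)\Delta}-z_{r\Delta}=-h(V_r(z_{r\Delta})+e_r)-\nu_r$, where*

$$|e_r|_2\le C\big(h|\nabla f(z_{r\Delta})|_2+h^2+\gamma\sigma\sqrt\Delta\big).$$

**Proof.** Put $z=z_{r\Delta}$. By (3), $|x_s^j-z|_2=O(h)$ for all rounds $s$ in blocks $r-2,r-1,r$. For $t\in I_r$, the vector $x_t^i-z$ is a combination of the $\gamma G_s^j$ from these blocks. Its coefficients are deterministic and have size at most $2/N+\mathbf 1\{j=i\}$. Split

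$$G_s^j=\nabla f_j(z)+\big(\nabla f_j(x_s^j)-\nabla f_j(z)\big)+\xi_s^j .$$

The first parts contribute $o_{it}(z)+O(h)\nabla f(z)$. The second parts contribute $O(h^2)$ in $|\cdot|_2$. The third parts contribute $O(\gamma\sigma\sqrt\Delta)$ by orthogonality. Since

$$e_r=\operatorname{avg}_{i,\,t\in I_r}\big(\nabla f_i(x_t^i)-\nabla f_i(z+o_{it}(z))\big),$$

smoothness gives the claim. □

Fix a small constant $c_0$ and take $h$ much smaller. Group the blocks into *windows* of $\lfloor c_0/h\rfloor$ blocks. Window $k$ has duration $\tau_k\in[c_0/2,c_0]$, except that the last one may be as short as $h$.

A window is *regular* if it lies in one phase and is not the last window. At most $J$ windows are irregular. To a regular window we assign the pair $(\Phi^{(k)},V^{(k)})=(\Phi_{r^*},V_{r^*})$ of its phase. To an irregular window we assign $(f,\nabla f)$.

Let $Z_k$ be the virtual iterate at the start of window $k$, and put

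$$w_k=Z_{k+1}-Z_k,\qquad p_k=V^{(k)}(Z_k),\qquad s_k=\beta+\gamma\sigma\sqrt\Delta+\sigma\sqrt{\gamma/N}+h\mathbf 1\{k\text{ irregular}\}.$$

**Lemma B.3 (One window).** *Let $Q_k$ be the maximum of $|z_{r\Delta}-Z_k|_2$ over the block boundaries of window $k$, including its end. With constants independent of $c_0$,*

$$Q_k^2\le C\big(\tau_k^2|p_k|_2^2+\tau_ks_k^2\big),\qquad\mathbb E\langle p_k,w_k\rangle\le-\frac{\tau_k}2|p_k|_2^2+C\tau_ks_k^2 .$$

**Proof.** By Lemma B.2 and (6), each block increment in the window is $-h(p_k+e'_r)-\nu_r$, with $|e'_r|_2\le C(Q_k+h|p_k|_2+s_k)$. Summing the increments gives

$$Q_k\le\tau_k|p_k|_2+C\tau_k(Q_k+h|p_k|_2+s_k)+\sqrt{\tau_k}\,s_k .$$

For small $c_0$ this gives the first bound, and then $|e'_r|_2\le|p_k|_2/4+Cs_k$. The second bound follows because $\mathbb E\langle p_k,\nu_r\rangle=0$. □

**Proof of the theorem.** Let $g$ interpolate linearly between the tuples $b(Z_k)/2$, and let $W_k$ be its work in window $k$. This path is admissible in Definition 1. So on every sample path,

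$$\sum_kW_k\le\mathcal A^*_\lambda+\lambda\sum_k\|w_k\|^2/\tau_k. \tag{7}$$

In a regular window, $4W_k=-\gamma\langle b(Z_{k+1})-b(Z_k),b(Z_k)\rangle_{M_{r^*}}+O(h\|w_k\|^2)$. In any window, $|W_k|\le3h\|w_k\|$. Lemma B.1 for regular windows, and smoothness of $f$ for irregular ones, now give

$$\Phi^{(k)}(Z_{k+1})-\Phi^{(k)}(Z_k)\le\langle p_k,w_k\rangle+4W_k+C\big(\|w_k\|^2+h^2\|p_k\|^2+s_k^2\big). \tag{8}$$

Counting from the initial potential $f$, the potential changes $O(J)$ times and ends as $f$. By Lemma B.1, a change at $Z_k$ costs at most

$$C(h\|p_k\|+h^2)\le\tau_k\|p_k\|^2/8+Ch^2/\tau_k .$$

The terms $Ch^2/\tau_k$ sum to $O(Jh^2+h)$ over all changes.

Sum (8), insert (7), and apply Lemma B.3. Choose $\lambda$, $c_0$ and then $h$ small enough that the remaining positive multiples of $|p_k|_2^2$ total at most $\tau_k|p_k|_2^2/8$. This yields

$$\mathbb Ef(z_T)-f(x_0)+\frac14\sum_k\tau_k|p_k|_2^2\le4\mathcal A^*_\lambda+C\Big(h+Jh^2+\sum_ks_k^2\Big). \tag{9}$$

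There are $O(\gamma T+1)$ windows and $\sigma\le1$. Hence $\sum_ks_k^2\le C\mathcal E+C\gamma T(\gamma^2\Delta\sigma^2+\gamma\sigma^2/N)$.

For $t\in I_r$, the vector $x_t-z_{r\Delta}$ has a gradient part of norm at most $h$ and a noise part with $|\cdot|_2\le\gamma\sigma\sqrt\Delta$. With (6), this gives for $t$ in window $k$

$$\mathbb E(\|\nabla f(x_t)\|-7h)_+^2\le\big(|p_k|_2+Q_k+\gamma\sigma\sqrt\Delta\big)^2\le C(|p_k|_2^2+s_k^2).$$

Also $\mathbb Ef(x_T)\le\mathbb Ef(z_T)+h$. Substituting these two bounds in (9) proves the first claim. The second follows by Markov's inequality. □

### B.2. Proof of Theorem 2.2

It suffices to build instances whose smoothness and gradient bounds are an absolute constant $K_0$. Dividing such an instance by $K_0$ and multiplying the step size by $K_0$ preserves the run. It changes $\lambda$, $h$, $\varepsilon$, $F$, $\mathcal E$ and the scale of the action by constant factors only.

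Extend the pattern beyond $T$ by letting everyone communicate in every round. Write points as $(u,y)\in\mathbb R\times\mathbb R^d$ and start at the origin. Let $U_r$ be the first coordinate of $z_{r\Delta}$. We call the $u$-axis the *track*.

**Lemma B.4 (Motion along the track).** *Let $g(u)$ be centered tuples in $\mathbb R^d$ with $\|g\|,\|g'\|\le1$, and let $g'$ be $(2/h)$-Lipschitz. Let $\varphi:\mathbb R\to[-1/4,1/4]$ be $30$-Lipschitz. Let $\operatorname{Hub}(y)$ equal $\|y\|^2/2$ for $\|y\|\le1$ and $\|y\|-1/2$ otherwise.*

*There are functions $f_i$, with smoothness and gradient bounds $K_0$, whose average is $\int_0^u\varphi+\operatorname{Hub}(y)$. The run on them depends only on the values of $g,g',\varphi$ at the first coordinates of its query points. With $m_r=-\gamma\langle g',g\rangle_{M_r}$ and $\kappa_r=h+|\varphi(U_r)|$,*

$$U_{r+1}-U_r=h\big(m_r(U_r)-\varphi(U_r)+O(h\kappa_r)\big). \tag{10}$$

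*The local and server iterates of block $r$ have first coordinate $U_r+O(h\kappa_r)$.*

**Proof.** Put $\hat g_i(u,\varrho)=\frac12\int_{-1}^1g_i(u+\varrho s)\,ds$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define

$$f_i(u,y)=\chi(\|y\|)\big\langle\hat g_i\big(u,(\|y\|-13h)_+\big),y\big\rangle+\int_0^u\varphi+\operatorname{Hub}(y).$$

The first terms sum to zero over $i$.

The function $\hat g_i$ and its first derivatives are bounded by $1$. Its second derivatives are at most $2/h$, and they are $O(1/\varrho)$ by integration by parts. At $\varrho=(\|y\|-13h)_+$ they are therefore $O(1/\|y\|)$. The positive part creates no kink, because $\partial_\varrho\hat g_i(u,0)=0$. The Hessian of $\|y\|$ has norm at most $1/\|y\|$. The product rule now bounds the gradient of $f_i$ and its Lipschitz constant by an absolute constant.

In the tube $\|y\|\le13h$,

$$\partial_uf_i=\langle g_i'(u),y\rangle+\varphi(u),\qquad\nabla_yf_i=g_i(u)+y .$$

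These have norms at most $1/3$ and $2$.

Write $z_t=(u_t,y_t)$ and $x_t^i=(u^i_t,y^i_t)$. Suppose that all earlier queries lie in the tube and $\|y_t\|\le7h$. Then (3) gives $|u_t^i-u_t|\le h$ and $\|y_t^i-y_t\|\le6h$, so the new queries lie in the tube too. Since $g$ is centered,

$$\|y_{t+1}\|\le(1-\gamma)\|y_t\|+\gamma(h+6h)\le7h .$$

By induction, all queries lie in the tube.

The queries of blocks $r-2,r-1,r$ have first coordinate within $O(h)$ of $U_r$, so $\partial_uf_i=O(\kappa_r)$ at all of them. This gives the last claim of the lemma. For $t\in I_r$ it follows, using $\sum_ig_i'=0$, that

$$\operatorname{avg}_i\partial_uf_i(x_t^i)=\operatorname{avg}_i\langle g_i'(U_r),y_t^i-y_t\rangle+\varphi(U_r)+O(h\kappa_r).$$

By (3), $y_t^i-y_t=\gamma\sum_jc_{ij}(t)g_j(U_r)+O(h^2)$. Summing over $t\in I_r$ gives (10). □

In the rest of the proof, time is measured as duration. The constant $\lambda$ is large and is fixed in Step 5. The constants that appear before then do not depend on it.

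**Step 1: the path.** Put $A=\mathcal A^*_\lambda$ and take a path of value at least $A-h$. Let phase $p$ start at time $\theta_p$ and last $\tau_p$, and let the path have length $\ell_p$ in that phase.

Reparametrize the path to have constant speed within each phase. This preserves the work and does not increase the penalty. Every initial portion of the path has value at least $-h$, since otherwise replacing that portion by a constant would give a value above $A$.

Let $w_p(s)$ be the work along the first $s$ units of length in phase $p$. Then $|w_p(s)|\le3hs$, and the value of this portion is

$$e_p(s)=w_p(s)-\lambda s\ell_p/\tau_p .$$

Let $q_p(s)$ be the arc of phase $p$ parametrized by length, extended by constants outside $[0,\ell_p]$. On a *segment* $0\le s\le\ell_p+h$ of the track we use

$$g(s)=\frac1h\int_{s-h}^sq_p .$$

This arc has the same endpoints as $q_p$, it satisfies $\|g-q_p\|\le h$, and $g'$ is $(2/h)$-Lipschitz. If $d(s)$ is the distance to the nearer end of the segment, then $\|g'\|\le\min\{1,d/h\}$. Hence $|m_r|\le3\min\{h,d\}$ for every block $r$.

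Let $m$ denote $m_r$ for the first block of phase $p$. It is $9$-Lipschitz. Write $\langle g',g\rangle-\langle q_p',q_p\rangle=\langle g',g-q_p\rangle+\langle(g-q_p)',q_p\rangle$, with the matrix of that block, and integrate the last term by parts. With $\bar s=\min\{s,\ell_p\}$, this gives

$$\Big|\int_0^sm-w_p(\bar s)\Big|\le3h^2(2s+1). \tag{11}$$

**Step 2: three kinds of track.** Let $v_0=C_1\beta$ for a large constant $C_1$. On a segment, put $v(s)=v_0+\min\{\bar v,16d(s)\}$ for a parameter $\bar v\le16h$. We use three kinds of track.

- *Waiting track:* $g$ is constant, $v=v_0$ and $\varphi=-v_0$.
- *A descending segment:* $\bar v=16h$ and $\varphi=-3\min\{h,d\}-v$.
- *A climbing segment:* $\bar v=8(\ell_p+h)/\tau_p$ and $\varphi=m-v$.

A climbing segment is used only if $\tau_p\ge1$ and $\ell_p\le h\tau_p$, so that $\bar v\le16h$. At both ends of a segment, $g'=0$ and $\varphi=-v_0$. Any concatenation of the arcs in order, separated by waiting track, therefore satisfies the hypotheses of Lemma B.4.

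The error in (10), together with $|m_r-m_{r^*}|\le\gamma\eta$, is at most $v_0/2$ if $C_1$ is large and $h$ is small. Hence

$$U_{r+1}-U_r\ge hv(U_r)/2. \tag{12}$$

This holds at all times on waiting and descending track, and during phase $p$ on the climbing segment of phase $p$. On waiting track the speed is also at most $2v_0$.

The function $v$ is $16$-Lipschitz. So while (12) holds, $\int^{U_r}du/v$ grows by at least $h/3$ per block. Since $v_0\ge h^2$, crossing $O(h^2)$ of waiting track and then a segment takes time at most

$$3(\ell_p+h)/\bar v+\Lambda,\qquad\Lambda=C\log(1/h)\ge1. \tag{13}$$

**Step 3: laying the track.** Classify the phases as follows.

- Phase $p$ is *fast* if $\ell_p>h\tau_p$.
- It is *short* if it is not fast and $\tau_p<8\Lambda$.
- It is *useful* otherwise.

For a useful phase, (13) is at most $\tau_p/2$ for both kinds of segment.

Begin with waiting track everywhere, with $g$ equal to the initial tuple of the path. For $p=1,\dots,J$, let $t_p$ be the first block boundary, not before $\theta_p$, at which $U$ has passed all earlier segments. Insert segment $p$ at distance $C_2h^2$ ahead of the position of $U$ at time $t_p$, and follow it with waiting track. The sequence $U$ is increasing and $\kappa_r=O(h)$. So for large $C_2$, Lemma B.4 shows that the insertion does not change the run up to time $t_p$.

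Make the segment climbing if $p$ is useful and $t_p\le\theta_p+\tau_p/2$. By (13) it is then crossed before phase $p$ ends, so (12) applies throughout the crossing. In all other cases make it descending. Call a useful phase *late* if its segment is descending. After $J$ insertions we have one fixed instance.

**Step 4: late phases.** The delay $t_p-\theta_p$ is nonnegative and starts at zero. A climbing segment resets it to zero. A late phase lowers it by at least $\tau_p/2$. A fast or short phase raises it by at most $\ell_p/h+2\Lambda$, and a short phase has $\ell_p/h\le8\Lambda$. Hence, for every $n$,

$$\sum_{\text{late }p\le n}\tau_p\le\frac2h\sum_{\text{fast }p<n}\ell_p+20J\Lambda. \tag{14}$$

**Step 5: heights.** Let $H_p(s)=\int_0^s\varphi$ be the height gained along segment $p$. On a climbing segment, use (11) and the bounds

$$\bar vs\le8\bar s\ell_p/\tau_p+24h^2,\qquad\beta\bar s\le\bar s\ell_p/\tau_p+\beta^2\tau_p .$$

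They give $H_p(s)\ge w_p(\bar s)-C\bar s\ell_p/\tau_p-C(h^2+\beta^2\tau_p)$. On a descending segment, $H_p(s)\ge-Ch(\bar s+h)$. For large $\lambda$ we therefore have

$$H_p(s)-e_p(\bar s)\ge\begin{cases}-C(h^2+\beta^2\tau_p)&\text{if segment $p$ is climbing,}\\-Ch^2(\tau_p+1)&\text{if $p$ is short or late,}\\ \lambda h\bar s/2-Ch^2&\text{if $p$ is fast.}\end{cases}$$

Sum these bounds up to any point of any segment. By (14), for large $\lambda$ the surplus from fast phases pays for the late phases, up to $O(Jh^2\Lambda)$.

Now consider the waiting track up to the end of the last segment or the furthest point visited by round $T$, whichever is further. Its length is $O(v_0\gamma T+Jh^2)$, so it loses height $O(\mathcal E)$. Beyond this part of the track, raise $\varphi$ to zero with slope $1$ and keep it there. This loses a further $O(h^2)$.

Initial portions of the path have value at least $-h$, so every height on the track is at least $-C\mathcal E$. Thus $f_{\max}\le C\mathcal E$.

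The end of the last segment has height at least $A-C\mathcal E$. All climbing segments are crossed by round $T$, and the track ahead of $U_R$ does not rise. Together with the bound on waiting track, this shows that the height at $U_R$ is at least $A-C\mathcal E$. The first coordinate of $x_T$ is $U_R+O(h^2)$, and $\operatorname{Hub}\ge0$. This proves part (a).

**Step 6: large gradients.** Suppose first that $A\le F$. Give all clients the same function on $\mathbb R$. Its derivative is $-2\varepsilon$ up to the point $F/(4\varepsilon)$, then rises to zero with slope $1$ and stays there. This function has $f_{\max}\le F$. As long as $t\le F/(8\gamma\varepsilon^2)$, all iterates lie in $[0,2\varepsilon\gamma t]$ and have gradient norm $2\varepsilon$. This proves (b) in this case.

Now suppose that $A>F$. Put

$$H=A/4,\qquad T_1=T-\Delta\big\lceil(C\Lambda+H/\varepsilon^2)/h\big\rceil .$$

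The integrand of the action is $O(\gamma h^2)$. Removing the last $T-T_1$ rounds therefore lowers the action by $O(h^2(\Lambda+H/\varepsilon^2))$. This is at most $A/4$ by the assumptions on $\varepsilon$ and $F$. In particular, $T_1>0$.

Build the track for the horizon $T_1$, without the final flattening. Let $u^*$ lie $C_2h^2$ ahead of the position of $U$ in round $T_1$. The height at $u^*$ is at least $3A/4-C\mathcal E\ge H$. Everything beyond it is waiting or descending track, on which $-\varepsilon\le\varphi\le0$.

Subtract $\psi(u)=\min\{(u-u^*)_+,2\varepsilon\}$ from $\varphi$. From the point $u^*+3\varepsilon+H/(6\varepsilon)$ on, raise $\varphi$ to zero with slope $1$ and keep it there. The total drop after $u^*$ is at most $H/2+14\varepsilon^2\le H$. So we still have $f_{\max}\le C\mathcal E\le F$.

By (10), before the flattening the speed after round $T_1$ lies between $(v_0+\psi)/2$ and $5\varepsilon$. The run therefore reaches the region where $\psi=2\varepsilon$ within time $C\Lambda$. It then spends time at least $cH/\varepsilon^2$ in that region before round $T$. During that time $\|\nabla f(x_t)\|\ge2\varepsilon-O(h)>\varepsilon$. Hence $\mathcal P(\varepsilon)\ge cA/(\gamma T\varepsilon^2)$, which proves (b). □

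### B.3. Proof of Theorem 2.3

Write $\operatorname{TV}(S)=\sum_{r=0}^R\|S_r-S_{r-1}\|_\square$.

**Upper bound.** Fix a symmetric sequence $S$. By (4),

$$-\gamma\langle\dot g,g\rangle_{M_r-S_r}-\frac\lambda\gamma\|\dot g\|^2\le\frac{\gamma^3}\lambda\|M_r-S_r\|_\square^2 .$$

By symmetry, $\langle\dot g,g\rangle_{S_r}$ is half the derivative of $\langle g,g\rangle_{S_r}$. The remaining work is therefore

$$\frac\gamma2\sum_{r=0}^R\langle g(r\Delta),g(r\Delta)\rangle_{S_r-S_{r-1}}\le\gamma\operatorname{TV}(S).$$

Integrate the first inequality, add the second, and minimize over $S$.

**Lower bound.** Use the pairing $[X,Y]=\operatorname{tr}(X^\top Y)/N$. The norm $\|\cdot\|_*$ dual to $\|\cdot\|_\square$ has unit ball $\operatorname{conv}\{uv^\top:u,v\in\{\pm1\}^N\}$.

The squared-norm term in $\mathcal K$ is finite and convex, so Fenchel duality applies. It gives matrices $Y_r$ such that

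$$\mathcal K=\sum_r\Big(\gamma[M_r,Y_r]-\frac{\|Y_r\|_*^2}{4h}\Big),\qquad\sum_r[S_r,Y_r]\le\operatorname{TV}(S)\ \text{ for all symmetric }S .$$

Test the constraint with $S_r=\pm xx^\top\mathbf 1\{0\le r<k\}$ for a unit vector $x$. Since $\|xx^\top\|_\square\le1$, the symmetric part of each partial sum $\sum_{r<k}Y_r$ has operator norm at most $2N$.

Put $\vartheta=1/(128(1+\lambda)N)$. View $g$ as an $N\times N$ matrix with rows $g_i$ and $g=PgP$, and let $g^+$ be its inverse on $\mathbf 1^\perp$. Solve

$$g(0)=P/2,\qquad\dot g=-\frac\vartheta\Delta PY_rP(g^+)^\top\quad\text{on }[r\Delta,(r+1)\Delta].$$

Then $\dot gg^\top=-(\vartheta/\Delta)PY_rP$. Adding the transpose and integrating shows that $\|gg^\top-P/4\|_{\rm op}\le4\vartheta N\le1/8$. So the solution exists on $[0,T]$, its rows have norm at most $1$, and $\|g^+\|_{\rm op}^2\le8$.

The rows of $PY_rP$ have norm at most $2\sqrt N\|Y_r\|_*$. The value of this path on block $r$ is therefore at least

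$$\vartheta\gamma[M_r,Y_r]-\frac{32\lambda\vartheta^2N}h\|Y_r\|_*^2\ge\vartheta\Big(\gamma[M_r,Y_r]-\frac{\|Y_r\|_*^2}{4h}\Big).$$

Summing over $r$ gives $\mathcal A_\lambda\ge\vartheta\mathcal K$. □

Corollary 2.4 follows by inserting Theorem 2.3 into Theorems 2.1 and 2.2(b).

## C. Missing Details from Section 3

**Proof of Proposition 3.1.** For $r\ge2$ the matrix $M_r=M$ is constant, and $\|M-M^\top\|_\square=\omega$. Taking $S_r=(M+M^\top)/2$ gives $\mathcal K\le\gamma^3\omega^2T/4+O(h)$, which proves the upper bound.

For the lower bound, choose sign vectors with $u^\top(M-M^\top)v=N\omega$. Keep the path constant during the first two blocks. After that, use the scalar path

$$g(t)=\tfrac14\big(Pu\cos\nu t+Pv\sin\nu t\big),\qquad\nu=\gamma^2\omega/(64\lambda).$$

It has $\|g\|\le1$ and $\|\dot g\|\le\nu$. The symmetric part of $M$ does total work $O(h)$. The antisymmetric part does work $\gamma\nu\omega/32$ per round. The value of the path is therefore at least $\gamma^3\omega^2(T-2\Delta)/(4096\lambda)-O(h)$.

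For time reversal, note that $\Delta D_{ij}$ counts certain pairs $s<t$, up to a common shift by $\Delta$. These are the pairs for which no contact $p$ of $j$ and contact $q$ of $i$ satisfy $s<p\le q\le t$. If $\mathcal C_{t_0-t}=\mathcal C_t$ for all $t$, the map $(s,t)\mapsto(t_0-1-t,\,t_0-1-s)$ exchanges the roles of $i$ and $j$. Hence $D=D^\top$.

For round robin, let client $i$ communicate in the rounds congruent to $p_i$. Then $D_{ij}=(\Delta-1)/2+((p_i-p_j)\bmod\Delta)$. The vectors $u_i=\cos(2\pi p_i/\Delta)$ and $v_i=\sin(2\pi p_i/\Delta)$ are centered and lie in $[-1,1]^N$. For $K\ge3$,

$$\omega\ge\frac{u^\top(D-D^\top)v}{N^2}=-\frac\Delta{K^2}\sum_{k=0}^{K-1}k\sin\frac{2\pi k}K=\frac\Delta{2K}\cot\frac\pi K\ge\frac\Delta{11}.\qquad\square$$

**Proof of Proposition 3.2.** All the ages $a_{ij}(t)$ in a given round are equal, so $M_r=-\alpha_rP$. Taking $S_r=-s_rP$ in Theorem 2.3 gives the upper bound, since $\|P\|_\square\le1$.

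For $N=2$, let $e=(1,-1)^\top$. The functional $X\mapsto-e^\top Xe/2$ is bounded in absolute value by $\|X\|_\square$ and sends $M_r$ to $\alpha_r$. So $\mathcal K$ is at least the scalar minimum, and Theorem 2.3 gives the lower bound.

For $N>2$, take a two-client path $(g,-g)$. Assign $g$ to $\lfloor N/2\rfloor$ clients, $-g$ to another $\lfloor N/2\rfloor$, and zero to any remaining client. The penalty is unchanged and the work is multiplied by a factor in $[2/3,1]$. Hence $\mathcal A_\lambda$ is at least $2/3$ of the two-client action with parameter $3\lambda/2$.

In the alternating pattern, $\alpha_r$ takes the values $\alpha=(\Delta-1)/2\ge\Delta/4$ and $0$ on stretches of $n=\lceil h^{-2}\rceil$ blocks. Consider two consecutive stretches. Either $s$ varies by at least $\alpha/2$ on them, or $|s_r-\alpha_r|\ge\alpha/4$ throughout one of them. The pair therefore costs at least $c\min\{h,nh^3\}=ch$. There are $\lfloor R/(2n)\rfloor$ disjoint pairs, and $Rh=\gamma T$. The minimum is thus at least $c\gamma Th^2-O(h)$. The matching upper bound holds for every pattern. □

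**Proof of Corollary 3.3.** Here $\gamma T=\sqrt{NT}$ and $h=\Delta\sqrt{N/T}\to0$. For $\Delta\le T^{3/8}/N^{5/8}$ and $T\ge N^7$, both noise terms in the bound on $\mathcal P(\varepsilon)$ in Theorem 2.1 are $O(1/\sqrt{NT})$.

A periodic pattern has a $(3,0)$-partition. Its remainder is $O(h+\sqrt{NT}\,h^4)$, which is $o(1)$ in the stated range.

The alternating pattern has a partition with $J\le1+\gamma Th$ and $\eta=0$. Its remainder is $O(h+\sqrt{NT}\,h^3\log(1/h))$. This is $o(1)$, because $h\le(NT)^{-1/5}$ in the stated range.

In both cases Theorems 2.1 and 2.2(b) apply for large $T$, and Propositions 3.1 and 3.2 give the entries of Table 1. □
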